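# A Maximum-Principle Proof of Semi-Global Exponential Convergence for a Distributed Nonlinear Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wang, Wang, Wang and Brahmia proposed a distributed observer for an output-bounded nonlinear leader that admits an observable canonical form and reaches every follower through a directed graph. Their main theorem asserts that a large coupling gain gives exponential convergence at any prescribed rate. We prove this theorem from a one-line inequality on graph distances and one scalar derivative estimate. The convergence argument uses no Lyapunov equation, Kronecker product, Laplacian spectrum or M-matrix theory, and it gives an explicit gain.

The original statement does not specify the initial states. Our gain serves any prescribed bounded set of initial errors, and it serves all initial errors when the nonlinear term of the canonical form is globally Lipschitz. A scalar example shows that, without an additional hypothesis, no single gain need serve all initial errors.

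**Index Terms.** Distributed nonlinear observer, leader-following consensus, observable canonical form, maximum principle.

## I. Introduction

In a leader-following network, most followers cannot measure the leader. A distributed observer lets each of them reconstruct the leader's state from the estimates of its neighbors. The approach was developed for linear leaders in [2], [3], and for a class of nonlinear leaders in [4]. Xu et al. [1] replaced the structural assumption of [4] by the geometric conditions for an observable canonical form [5]. Their main result, [1, Theorem 1], states that the resulting observer converges exponentially at arbitrary speed.

The proof in [1] first shows, by the Riccati design of [6], that a Kronecker-product matrix is Hurwitz. It then solves a Lyapunov equation that depends on the coupling gain. Two eigenvalue lemmas and a limiting argument are used to control the solution as the gain grows.

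The literature on pinning control, where it is well known that strong coupling dominates a Lipschitz nonlinearity, offers shorter routes. In [7] and [8], quadratic Lyapunov functions are built from spectral or M-matrix properties of the Laplacian; [9] treats the construction of such functions. In [10], a maximum-type function is used for switching graphs, and estimates are passed from agent to agent over successive time intervals. Contraction in non-Euclidean norms is applied to diffusive coupling in [11].

The present proof needs neither the matrix theory nor the step-by-step propagation. Each follower receives a shrinking error bound that depends only on its distance from the leader, and we check that no follower can be the first to reach its bound. The devices involved are classical. First-contact arguments are standard for differential inequalities [12]. A constant minus an exponential is the usual barrier in elliptic maximum-principle estimates [13, proof of Theorem 3.7], and Tseng [14] used weights of this shape on the layers of a Markov decision problem. Our contribution is to use them to prove the theorem of [1], with the following results.

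- For an output-bounded leader in canonical form that reaches every follower, we give a short, self-contained proof of convergence at any rate from any bounded set of initial errors. It covers every gain matrix allowed in [1].
- The coupling gain is explicit, and it involves the graph only through its depth and largest in-degree.
- Convergence is global when the nonlinear term is globally Lipschitz. We show that global convergence can fail under the hypotheses of [1] alone.

Section II fixes the setting. Section III reviews the existing arguments and states the theorem, which is proved in Section IV. Section V returns to the original coordinates, Section VI treats examples, and Section VII concludes. References to [1] follow its arXiv version.

## II. Preliminaries and Problem Formulation

### A. Notation

The $k$th entry of a vector $x$ is $(x)_k$. For a square matrix $M$, $\underline\sigma(M)$ is the least real part of an eigenvalue of $M$.

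### B. Graph theory

The communication graph is directed and has nodes $0,1,\dots,N$, where node $0$ is the leader. As in [1], all arcs have weight one and there are no self-loops. For $i\ge1$, let $\mathcal N_i\subseteq\{0,\dots,N\}$ be the set of nodes with an arc to $i$. The pinned Laplacian $\mathcal L+B$ of [1] acts on $v\in\mathbb C^N$ by

$$\big((\mathcal L+B)v\big)_i=\sum_{j\in\mathcal N_i}(v_i-v_j),\qquad v_0:=0 .$$

Let $d_i$ be the length of a shortest directed path from $0$ to $i$, so that $d_0=0$. The depth and the largest in-degree are

$$D=\max_i d_i,\qquad \Delta=\max_{i\ge1}|\mathcal N_i| .$$

### C. Problem formulation

The leader is a smooth system

$$\dot w=p(w),\qquad y_0=q(w),\qquad w\in\mathbb R^s,\quad y_0\in\mathbb R^r. \tag{1}$$

The geometric conditions of [1] are those of Xia and Gao [5]. They hold precisely when a diffeomorphism $\eta_0=\Theta(w)$, defined on a neighborhood $\mathcal W$ of a given point, brings (1) to the observable canonical form

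$$\dot\eta_0=A_0\eta_0+a(y_0),\qquad y_0=C\eta_0. \tag{2}$$

Here $A_0$ and $C$ are block diagonal with $r$ blocks. Each block of $A_0$ has ones on its subdiagonal and zeros elsewhere, and each block of $C$ is $[0\ \cdots\ 0\ 1]$.

The observer is defined in terms of (2), so we take this form as given. As is implicit in [1], the leader stays in $\mathcal W$ for all $t\ge0$, and $a$ is smooth on $\mathbb R^r$. With the convention $\hat\eta_0=\eta_0$, the observer of [1] is

$$\dot{\hat\eta}_i=A_0\hat\eta_i+a(C\hat\eta_i)+cF\sum_{j\in\mathcal N_i}(\hat\eta_j-\hat\eta_i),\qquad i=1,\dots,N. \tag{3}$$

The leader term is printed with the opposite sign in [1, (30)]. We use the sign that gives the error system [1, (32)] analyzed there.

The gain matrix is

$$F=P_1R^{-1},\qquad A_0P_1+P_1A_0^{\top}+Q-P_1R^{-1}P_1=0, \tag{4}$$

with $P_1,Q,R$ symmetric positive definite. The coupling gain is required to satisfy

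$$c\ge\frac1{2\underline\sigma(\mathcal L+B)}. \tag{5}$$

The errors $e_i=\hat\eta_i-\eta_0$ satisfy $e_0=0$ and, for $i\ge1$,

$$\dot e_i=g(t,e_i)+cF\sum_{j\in\mathcal N_i}(e_j-e_i), \tag{6}$$

where

$$g(t,x)=A_0x+a\big(y_0(t)+Cx\big)-a\big(y_0(t)\big).$$

The problem is to choose $c$ so that all errors decay at a prescribed exponential rate.

## III. Motivation and Improvement

### A. Existing results and motivation

The theorem of [1] has two further hypotheses.

**Assumption 1.** The leader is output bounded: $y_0(t)$ lies in a compact set $Y$ for all $t\ge0$.

**Assumption 2.** Every follower can be reached from the leader by a directed path, that is, $D<\infty$.

The shortest proof that we know how to assemble from the standard tools for such networks has five steps.

1. Deduce from Assumption 2 that the spectrum of $\mathcal L+B$ lies in the open right half-plane.
2. Use the spectrum of a Kronecker product to show that $-(\mathcal L+B)\otimes F$ is Hurwitz.
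3. Solve a Lyapunov equation for this matrix, or estimate its exponential.
4. Absorb $g$ for large $c$ and integrate the resulting inequality.
5. Show that the errors stay in the region where the bound on $g$ is valid.

A diagonal Lyapunov matrix [9] can replace Steps 1–3, at the cost of M-matrix theory. Below, Lemma 1 replaces Steps 1–3, and one derivative estimate does the work of Steps 4 and 5.

Step 5 is absent from [1]. The derivative of $a$ is bounded there by appeal to the boundedness of $y_0$, but the mean value theorem needs a bound on the whole segment from $y_0$ to $C\hat\eta_i$. The following example shows that this affects how the theorem must be read.

**Example 1.** Let $\dot w=w^2\sin w$ and $y_0=w$. This system already has the form (2). Every trajectory is bounded, because every integer multiple of $\pi$ is an equilibrium. Take one follower, linked to the leader, and let $w\equiv0$. Then (3) becomes

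$$\dot{\hat\eta}_1=\hat\eta_1\,(\hat\eta_1\sin\hat\eta_1-cF).$$

The function $x\sin x$ takes every real value on $(0,\infty)$. Hence, for every $c$ and $F$, the observer has an equilibrium with nonzero error.

In general, therefore, the gain must depend on a bound for the initial errors.

### B. Main result

Two observations supply the constants in the theorem.

First, $F$ is similar to the symmetric positive definite matrix $R^{-1/2}FR^{1/2}=R^{-1/2}P_1R^{-1/2}$. Hence there is a real invertible matrix $T$ with

$$TFT^{-1}=\operatorname{diag}\{\mu_1,\dots,\mu_s\},\qquad \mu:=\min_k\mu_k>0. \tag{7}$$

We measure errors by

$$\|x\|=\max_k|(Tx)_k|,\qquad E(t)=\max_i\|e_i(t)\| .$$

This norm does not depend on $c$.

Second, for each finite $\rho>0$ there is $\ell\ge0$ such that

$$\|g(t,x)\|\le\ell\|x\|\qquad\text{whenever } t\ge0,\ \|x\|\le2\rho. \tag{8}$$

Indeed, by Assumption 1, the points $y_0(t)$ and $y_0(t)+Cx$ lie in a fixed ball, on which $a$ is Lipschitz. If $a$ is globally Lipschitz, then (8) also holds with $\rho=\infty$.

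**Theorem 1.** *Let the leader (1) have the canonical form (2), let Assumptions 1 and 2 hold, and let $F$ be given by (4). Fix a rate $\lambda>0$ and a finite radius $\rho>0$. If $a$ is globally Lipschitz, $\rho=\infty$ is also allowed. With $\mu$ and $\ell$ as in (7) and (8), let*

$$c\ \ge\ (\Delta+1)^D\max\Big\{1,\ \frac{2(\ell+\lambda)}{\mu}\Big\}. \tag{9}$$

*Then $c$ satisfies (5), and every solution of (3) with $E(0)<\rho$ exists for all $t\ge0$ and obeys*

$$E(t)\le 2E(0)\exp(-\lambda t). \tag{10}$$

Since $\lambda$ and $\rho$ are arbitrary, this gives [1, Theorem 1] for every initial state and every speed. One gain serves all leader trajectories with output in $Y$, because $\ell$ can be chosen to depend on the trajectory only through $Y$.

## IV. Proof of Theorem 1

### A. Preparation

Put $\theta=1/(\Delta+1)$, and give node $i$ the weight

$$m_i=2-\theta^{d_i}\in[1,2),\qquad i=0,\dots,N.$$

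**Lemma 1.** *Under Assumption 2, every follower $i$ satisfies*

$$\sum_{j\in\mathcal N_i}(m_j-m_i)\le-\theta^D .$$

*Proof.* The set $\mathcal N_i$ has at most $\Delta$ elements, and one of them is at distance $d_i-1$ from the leader. So the sum equals

$$|\mathcal N_i|\,\theta^{d_i}-\sum_{j\in\mathcal N_i}\theta^{d_j}\ \le\ \Delta\theta^{d_i}-\theta^{d_i-1}=-\theta^{d_i}\le-\theta^D.\qquad\blacksquare$$

### B. Main body of the proof

*Convergence.* Fix $\varepsilon$ with $E(0)<\varepsilon<\rho$, and put $u(t)=\varepsilon\exp(-\lambda t)$. We claim that, as long as the solution exists,

$$\|e_j(t)\|<m_ju(t)\qquad\text{for } j=0,\dots,N. \tag{11}$$

This holds at $t=0$. Suppose that it first fails at $t^*>0$. At that time $\|e_j\|\le m_ju<2\rho$ for all $j$, and $\|e_i\|=m_iu$ for some $i$. Since $e_0=0$, node $i$ is a follower.

Choose an index $k$ and a sign such that the linear function $\phi(x)=\pm(Tx)_k$ satisfies $\phi(e_i)=m_iu$ at $t^*$. For every $x$ we have $\phi(x)\le\|x\|$ and, by (7), $\phi(Fx)=\mu_k\phi(x)$.

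The function $\phi(e_i)-m_iu$ is negative before $t^*$ and zero at $t^*$, so its derivative at $t^*$ is nonnegative. On the other hand, (6), (8), Lemma 1 and (9) give, at $t^*$,

$$
\begin{aligned}
\frac{d}{dt}\big(\phi(e_i)-m_iu\big)
&=\phi\big(g(t^*,e_i)\big)+\lambda m_iu+c\mu_k\sum_{j\in\mathcal N_i}\big(\phi(e_j)-\phi(e_i)\big)\\
&\le\Big[(\ell+\lambda)m_i+c\mu_k\sum_{j\in\mathcal N_i}(m_j-m_i)\Big]u\\
&<\big[2(\ell+\lambda)-c\mu\theta^D\big]u\ \le\ 0 .
\end{aligned}
$$

This contradiction proves (11). In particular, the solution of (6) is bounded, so it exists for all $t\ge0$. Letting $\varepsilon\downarrow E(0)$ in (11) gives (10).

*The side condition (5).* Let $(\mathcal L+B)v=\nu v$ with $v\ne0$, and put $v_0=0$. Multiply $v$ by a complex scalar so that $|v_j|\le m_j$ for all $j$ and $v_i=m_i$ for some follower $i$. By Lemma 1,

$$m_i\operatorname{Re}\nu=\sum_{j\in\mathcal N_i}(m_i-\operatorname{Re}v_j)\ge\sum_{j\in\mathcal N_i}(m_i-m_j)\ge\theta^D .$$

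Hence $2\underline\sigma(\mathcal L+B)\ge\theta^D\ge1/c$, which is (5). $\blacksquare$

**Remark 1.** Condition (5) plays no part in the convergence argument. It is checked only because it belongs to the statement in [1]. The Riccati equation is not used either, and any matrix $F$ satisfying (7) would do.

**Remark 2.** If $a$ is defined only on an open neighborhood of $Y$, the same proof applies whenever that neighborhood contains the compact set $Y+\{Cx:\|x\|\le2\rho\}$.

## V. Convergence in the Original Coordinates

Like [1], Theorem 1 measures the error in canonical coordinates. The rate carries over to $\hat w_i=\Theta^{-1}(\hat\eta_i)$ if the leader keeps away from the boundary of the chart.

**Corollary 1.** *In the setting of Theorem 1, suppose that the closure $\Omega$ of $\{\eta_0(t):t\ge0\}$ lies in $\Theta(\mathcal W)$. Then there is a constant $M$ such that, for all sufficiently large $t$, each $\hat w_i(t)$ is defined and*

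$$\|\hat w_i(t)-w(t)\|\le2ME(0)\exp(-\lambda t).$$

*If $\Theta(\mathcal W)=\mathbb R^s$ and $\rho<\infty$, this holds for all $t\ge0$.*

*Proof.* Choose $K$ so that $A_0-KC$ is block diagonal and each block is the companion matrix of a power of $z+1$. Then

$$\dot\eta_0=(A_0-KC)\eta_0+Ky_0+a(y_0)$$

is an exponentially stable linear system with bounded input. Hence $\Omega$ is compact.

For some $\gamma>0$, the closed $\gamma$-neighborhood of $\Omega$ therefore lies in $\Theta(\mathcal W)$. Let $M$ bound the derivative of $\Theta^{-1}$ on that neighborhood. Whenever $E(t)\le\gamma$, the mean value inequality gives $\|\hat w_i-w\|\le M\|e_i\|$, and (10) applies. If $\Theta(\mathcal W)=\mathbb R^s$ and $\rho<\infty$, take $\gamma=2\rho$. $\blacksquare$

## VI. Examples

### A. The elastic-shaft manipulator

For the manipulator studied in [1], $\Theta$ is linear and each entry of $a(y)$ is a linear combination of $y$ and $\cos y$. Thus $a$ is globally Lipschitz. Under Assumption 2, Theorem 1 gives global convergence at any prescribed rate, in both coordinate systems.

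### B. The Van der Pol system

The Van der Pol leader of [1] has the global canonical form

$$A_0=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad a(y)=\begin{bmatrix}-y\\ y-y^3/3\end{bmatrix}.$$

It is asserted in [1] that this leader admits a globally convergent observer. Our proof confirms this under Assumption 2, although $a$ is not globally Lipschitz.

Take $R=I$ and $Q=4I-2(A_0+A_0^{\top})$, which is positive definite. Then $P_1=2I$ solves (4), so $F=2I$, and we may take $T=I$ and $\mu=2$.

Section IV uses (8) only through the inequality $\phi(g(t,x))\le\ell\|x\|$ at points where $\phi(x)=\|x\|$. Here

$$g(t,x)=\begin{bmatrix}-x_2\\ x_1+x_2-\frac13\big((y_0+x_2)^3-y_0^3\big)\end{bmatrix}.$$

The difference of cubes has the sign of $x_2$, so the required inequality holds with $\ell=2$ and no restriction on $\|x\|$. Therefore every $c\ge(\Delta+1)^D(2+\lambda)$ gives (10) for all initial states.

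### C. Dependence on the depth of the graph

The bound (9) can be conservative for a particular graph. However, no threshold valid for all graphs can avoid exponential growth in $D$.

Take a scalar leader $\dot w=a(w)$, $y_0=w$, where $a$ is smooth and compactly supported, $a(0)=0$, and $a=1$ on $[1/2,1]$. Let $w\equiv0$ and $F=T=1$. For $N\ge2$, put

$$\mathcal N_i=\{i-1,N\}\quad(1\le i<N),\qquad \mathcal N_N=\{N-1\}.$$

Then $\Delta=2$ and $D=N$. The values $x_i=1-2^{-i}$ satisfy $\sum_{j\in\mathcal N_i}(x_j-x_i)=-2^{-N}$ for every follower $i$. For $c=2^N$, they form an equilibrium of (3) with $0<E<1$. Any threshold above which convergence is guaranteed for $\rho=1$ must therefore be at least $2^D$, although $\ell$ and $\mu$ do not depend on $N$.

## VII. Conclusion

The convergence theorem of [1] follows from a maximum principle with explicit distance weights. For an output-bounded leader in canonical form that reaches every follower, the gain (9) yields any prescribed exponential rate on any prescribed bounded set of initial errors. The result is global when the nonlinear term is globally Lipschitz, and Example 1 shows that it is not global in general.
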